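# Identifying Risk Effects from Imperfect Survival Outcomes without Labels

Claude

*Autonomous unpublished manuscript*

**Summary.** Proxy onset times in electronic health records (EHRs) are known to reveal the direction of the coefficient vector in a semiparametric transformation model. Its length, which fixes the hazard or odds ratios, is taken from chart review. We ask whether chart review is needed for this purpose when the proxy error acts on an unknown scale and has an unspecified distribution. For the probit link we give a complete answer. One right-censored proxy identifies the whole coefficient vector, unless its law could have been generated with the error scale equal to the baseline transformation. The same dichotomy holds for proportional hazards and proportional odds under a tail condition on the true error alone. A positive stable example shows that, for proportional hazards, some such condition is necessary. For continuous errors with full support, the baseline transformation is then determined up to one number, the probability that the proxy is not late. We construct a consistent estimator that uses no labels, and show that under the probit link with smooth errors no polynomial rate is attainable.

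## 1. Introduction

EHRs rarely record when a disease began. They record proxies, such as the time of the first diagnostic code, which may come early or late. Chart review supplies reliable labels, but for few patients, and often only on whether onset has occurred by the end of follow-up. It therefore matters which parts of a risk model require labels.

Chan et al. (2021) combine $n$ such labels with $N$ proxy records. Onset follows a transformation model with known link and coefficient $\beta_0$, and the proxy equals the onset time plus independent noise on an unknown scale. They learn the direction of $\beta_0$ from the proxies by rank correlation. When $N\gg n$, the error of their estimator concentrates on the line spanned by $\beta_0$, a phenomenon they call space collapse. In this paper we ask whether that last dimension is forced by the model. Do the proxies alone determine $\|\beta_0\|$?

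Methods for mis-measured outcomes generally leave this scale free (Han, 1987; Abrevaya and Hausman, 1999). Breunig and Martin (2021) fix it by assuming that the measurement is unbiased at two covariate values. Zhou et al. (2026) extend the semi-supervised approach to double censoring and also rely on labels for it. When the error scale equals the baseline transformation, the error acts as a frailty. In that case a finite frailty mean identifies the proportional hazards model (Elbers and Ridder, 1982), while a positive stable frailty can absorb a rescaling of the coefficient (Hougaard, 1986; Ridder, 1990). The general model is a regression with Berkson error of unknown size and an unknown transformation of the response. Schennach (2013) identifies Berkson regressions with an instrument. Schennach and Hu (2013) need no side information, but treat classical error and an untransformed response.

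To our knowledge, identification of $\|\beta_0\|$ has not been established when both the error scale and the error law are unrestricted. We show that the frailty case is the only exception under the probit link. The main tool is a rigidity theorem: a location family with a nonlinear location parameter is never a Gaussian smoothing in that parameter. We also treat the two standard survival links, where a second exceptional family appears for proportional hazards.

Section 2 states the results. Section 3 applies them to the designs of Chan et al., and Section 4 describes what remains open. All proofs are in the appendices.

## 2. Methods

Let $T$ be the onset time, $T^*$ a proxy and $Z\in\mathbb R^p$ the covariates. The model of Chan et al. is

$$P(T\le t\mid Z)=g\{h(t)+\beta^\top Z\},\tag{1}$$

$$P(T^*\le t\mid T,Z)=F\{\mathcal H(t)-\mathcal H(T)\}.\tag{2}$$

Equivalently, $h(T)=-\beta^\top Z+\xi$ and $\mathcal H(T^*)=\mathcal H(T)+\epsilon$, where $Z$, $\xi\sim g$ and $\epsilon\sim F$ are independent. The known link is one of the following:

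- probit, $g=\Phi$;
- proportional hazards (PH), $g(y)=1-\exp(-e^y)$;
- proportional odds (PO), $g(y)=e^y/(1+e^y)$.

The parameter is $\theta=(\beta,h,\mathcal H,F)$. Here $h$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$, $\mathcal H:(0,\infty)\to\mathbb R$ is continuous and strictly increasing, and $F$ is any distribution function. We require $T^*>0$, which means that $\mathcal H(0+)=-\infty$ or $\epsilon\ge0$. If $\mathcal H(T)+\epsilon$ lies above the range of $\mathcal H$, the event is never recorded and $T^*=\infty$.

The follow-up time $C$ is independent of $(T,T^*,Z)$ and has a continuous law with finite upper endpoint $\tau$. We observe $N$ independent copies of $(C,Z,X,\Delta)$, where $X=\min(T^*,C)$ and $\Delta=I(T^*\le C)$. There are no labels. Given the law of $(C,Z)$, knowing the law of the data is the same as knowing $u_\theta(t,z)=P(T^*\le t\mid Z=z)$ for $t<\tau$ and $z$ in the support of $Z$. With $\psi=\mathcal H\circ h^{-1}$,

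$$u_\theta(t,z)=\mathbb E\,v_\theta(\xi-\beta^\top z,t),\qquad v_\theta(s,t)=F\{\mathcal H(t)-\psi(s)\}.\tag{3}$$

Two parameters are *equivalent* if they give the same law of the data. The subscript 0 marks the truth, and $\beta_0$ is *identified* if every parameter equivalent to $\theta_0$ has coefficient $\beta_0$. We assume throughout:

**(C1)** The support of $Z$ has nonempty interior, $\beta_0\ne0$, and $P(T^*<\tau)>0$.

The support condition serves only to identify the direction of $\beta_0$ and to give $\beta_0^\top Z$ an interval of values. Any other condition with these two consequences may replace it.

### 2.1 Identification

One obstruction is easy to see. For each link and each $\alpha\in(0,1)$ there is a variable $W_\alpha$, independent of $\xi$, such that

$$\xi\overset{d}{=}\alpha\xi+W_\alpha.\tag{4}$$

If $\mathcal H=h$, then $h(T^*)=-\beta^\top Z+\xi+\epsilon$, and $W_\alpha$ can be moved into the measurement error. Thus $\theta$ is equivalent to $(\beta/\alpha,\ h/\alpha,\ h,\ \text{law of }\epsilon+W_\alpha)$ for every $\alpha$.

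We call $\theta_0$ *aligned* if it is equivalent to a parameter with $\mathcal H=h$. By the preceding argument, $\beta_0$ is then not identified. Alignment is a property of the law of the unlabeled data. It holds whenever $\psi_0$ is affine, as one sees by rescaling $\epsilon$. If $F_0$ is strictly increasing on $\mathbb R$, it holds only then (Appendix A).

We also need a notion weaker than equivalence, which discards the form (2). A vector $\beta$ is *compatible* if for every $t<\tau$ there is a nonincreasing $k_t:\mathbb R\to[0,1]$ with

$$u_0(t,z)=\mathbb E\,k_t(\xi-\beta^\top z)\quad\text{on the support of }Z.$$

By (3), the coefficient of any parameter equivalent to $\theta_0$ is compatible.

#### 2.1.1 The probit link

**Theorem 1.** *Let $g=\Phi$.*

*(a) If $\psi_0$ is not affine, the compatible vectors are exactly $c\beta_0$ with $c\ge1$.*

*(b) $\beta_0$ is identified if and only if $\theta_0$ is not aligned.*

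The error may be discrete, one-sided, normal or without moments. The follow-up period and the covariate range may be arbitrarily small. Part (a) says that measurement error on a nonlinear scale can never be re-expressed as extra normal noise in the onset model.

The proof uses that $W_\alpha$ has a normal component. It therefore also covers the PH and PO models with a lognormal frailty of known positive variance.

#### 2.1.2 The proportional hazards and proportional odds links

For these links, define the random variable

$$R_t=\sup\{e^{h_0(y)}:\ y>0,\ \mathcal H_0(y)+\epsilon\le\mathcal H_0(t)\},\qquad\sup\emptyset=0.$$

A patient is recorded by time $t$ exactly when $e^{h_0(T)}\le R_t$. The following condition limits how premature the proxy can be.

**(C2)** $0<\mathbb ER_{t_1}<\infty$ for some $t_1<\tau$, and $\mathbb E\{R_t\min(R_t,1)\}=o(\mathbb ER_t)$ as $t\downarrow0$.

It holds if $\epsilon$ is bounded below. It also holds if $\mathcal H_0$ is onto $\mathbb R$, $\psi_0^{-1}$ is $L$-Lipschitz and $\mathbb Ee^{-2L\epsilon}<\infty$, which includes finite normal mixtures.

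**Theorem 2.** *Let $g$ be the PH or PO link, and let $\theta_0$ satisfy (C2).*

*(a) The compatible vectors are exactly $c\beta_0$ with $c\ge1$.*

*(b) $\beta_0$ is identified if and only if $\theta_0$ is not aligned.*

Part (a) follows the finite-mean argument of Elbers and Ridder (1982). Part (b) is the new step: (C2) is imposed on the truth only, and competing parameters may have arbitrarily heavy tails. For PH, the condition cannot simply be removed.

**Proposition 1.** *Let $g$ be the PH link and $\alpha\in(0,1)$. Take $\mathcal H_0=-\exp(-h_0/\alpha)$ and $\epsilon=-S$, where $S$ is positive stable with $\mathbb Ee^{-\lambda S}=e^{-\lambda^\alpha}$. Then $\theta_0$ is not aligned, but it is equivalent to a parameter with coefficient $\beta_0/\alpha$.*

#### 2.1.3 The baseline transformation and multiple proxies

Absolute risk also requires $h_0$. Let $q_0=P(T^*\le T)=F_0(0)$.

**Corollary 1.** *Suppose that $\beta_0$ is identified and that $F_0$ is continuous and strictly increasing on $\mathbb R$. Then $v_0$ is identified for $t<\tau$, and $h_0(t)$ is the unique root $s$ of $v_0(s,t)=q_0$. If $\mathcal H_0$ is onto $\mathbb R$, every value of $q_0$ in $(0,1)$ is consistent with the unlabeled data.*

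The proxies thus leave exactly one number undetermined. If the error is known to have median zero, they identify the entire risk function (1) on the follow-up period.

With several proxies, one that satisfies the identifying conditions of Theorem 1 or 2 is enough. If $\psi_0$ is affine, further proxies with unspecified dependence do not help, because the same $W_\alpha$ can be moved into all their errors.

### 2.2 Estimation

Part (a) of each theorem says that $\beta_0$ is the shortest compatible vector. This gives an estimator that involves neither $\mathcal H$ nor $F$. For nonincreasing $k:\mathbb R\to[0,1]$, write $U_k(y)=\mathbb Ek(\xi-y)$ and

$$D_N(\beta)=\sup_{t<\tau}\ \inf_k\ \sup_z\ \Big|\frac1N\sum_{i=1}^NI(C_i>t,\ Z_i\le z)\{I(X_i\le t)-U_k(\beta^\top Z_i)\}\Big|,$$

where $Z_i\le z$ is coordinatewise. The minimization over $k$ is a convex problem. Choose $\delta_N\to0$ with $N^{1/2}\delta_N\to\infty$. Let $\hat\beta$ be an element of least norm in $\{\beta:D_N(\beta)\le\delta_N\}$, or zero if this set is empty.

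**Theorem 3.** *For every $\theta_0$, $P(\|\hat\beta\|\le\|\beta_0\|)\to1$. Under the conditions of Theorem 1(a) or Theorem 2, $\hat\beta\to\beta_0$ in probability.*

Under the probit link, convergence can be slow for every estimator.

**Theorem 4.** *Let $g=\Phi$. Suppose that $\psi_0$ is smooth with each derivative bounded, and that $F_0$ has a smooth density with each derivative integrable. Fix $\gamma>0$ and an integer $M\ge1$. Then there are parameters*

$$\theta_N=\big((1+N^{-\gamma})\beta_0,\ h_N,\ \mathcal H_0,\ F_0\big)$$

*with two properties:*

1. *$h_0\circ h_N^{-1}$ tends to the identity locally uniformly, together with its first $M$ derivatives.*
2. *The total variation distance between the laws of the $N$ observations under $\theta_N$ and under $\theta_0$ tends to zero.*

Hence no estimator has error $o_p(N^{-\gamma})$ under both $\theta_0$ and $\theta_N$, however small $\gamma$ is. The construction lets small ripples in $h$ imitate normal noise, much as rounding imitates uniform noise in the corrections of Sheppard (1898).

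## 3. Application to the Designs of Chan et al.

The simulations of Chan et al. use the probit link, $h_0(t)=3\log(t/4)$, $\mathcal H_0(t)=\log t$ and normal mixture errors. Here $\psi_0$ is affine, so the design lies in the exceptional set. No unlabeled sample can determine $\|\beta_0\|$ in that design.

Now keep everything else and take $\mathcal H_0(t)=\log t+\log(1+t)$. Then $\psi_0(s)=\log4+s/3+\log(1+4e^{s/3})$ is not affine and has slope between $1/3$ and $2/3$. By Theorems 1 and 2, $\beta_0$ is identified from one proxy under all three links. Under the probit link, Theorem 4 applies as well.

Finally, consider an additive coding delay $T^*=T+\epsilon$, with $\epsilon\ge0$ not almost surely zero. As the index $\beta_0^\top z$ tends to $+\infty$, expression (3) tends to $P(\epsilon<t)$, which is less than one for small $t$. In an aligned model this limit is one. The model is therefore not aligned, (C2) holds, and $\beta_0$ is identified under all three links.

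## 4. Discussion

The dimension that survives space collapse is usually not a failure of identification. Outside the aligned case, and subject to (C2) for PH and PO, the proxies determine the size of the effects as well as their direction. In the setting of Corollary 1, labels are logically required only to locate the error distribution. Theorem 4 shows why they remain valuable in practice. All these conclusions rely on the link being known.

Two problems remain open. We have not classified the exceptional parameters for PH and PO when (C2) fails, and Proposition 1 shows that for PH there are more than the aligned ones. We have also not determined the best rate for $\|\beta_0\|$ when a few labels are combined with a proxy that is not aligned.

# Supplementary Material

## Appendix A. Reduction to a Convolution Identity

Let $E,E'$ be unit exponential and let $S,S'$ be positive stable of index $\alpha$ as in Proposition 1, all independent. Since $P(E/S>y)=e^{-y^\alpha}$, we have $(E/S)^\alpha\overset d=E$. For PH, $\xi\overset d=\log E$, and for PO, $\xi\overset d=\log(E/E')$. So (4) holds with

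$$W_\alpha\sim N(0,1-\alpha^2)\ \ \text{(probit)},\qquad W_\alpha=-\alpha\log S\ \ \text{(PH)},\qquad W_\alpha=\alpha\log(S'/S)\ \ \text{(PO)}.$$

In each case $W_\alpha$ has a positive density.

The density $g'$ is positive and bounded, and its Fourier transform has no zeros and decays exponentially. Let $k$ be bounded and nonincreasing. It follows that $x\mapsto\mathbb Ek(x+\xi)$ is real analytic, and that its derivative is strictly negative unless $k$ is constant. This function also determines $k$ almost everywhere, a property we call injectivity.

**Lemma A1.** *If $\beta$ is compatible through $(k_t)$, then $\beta=c\beta_0$ for some $c>0$. For all real $x,s$ and all $t<\tau$,*

$$\mathbb Ev_0(x+\xi,t)=\mathbb Ek_t(cx+\xi),\tag{A.1}$$

$$v_0(s,t)=\mathbb Ek_t(cs+W_c)\quad\text{if }c<1,\tag{A.2}$$

$$k_t(cs)=\mathbb Ev_0(s+W_{1/c},t)\quad\text{if }c>1.\tag{A.3}$$

*Conversely, $c\beta_0$ is compatible for every $c\ge1$.*

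*Proof.* We first show that $v_0(\cdot,t)$ is nonconstant for some $t<\tau$. If $\mathcal H_0(0+)=-\infty$, then $v_0(-\infty,t)=1$ for all $t$, whereas $v_0(0,t)\to0$ as $t\downarrow0$. Otherwise $\epsilon\ge0$, so $v_0(s,t)=0$ for $s>h_0(t)$, and (C1) rules out $v_0\equiv0$.

For such a $t$, take gradients in $z$ in the definition of compatibility, on a ball inside the support of $Z$. This gives $\beta=c\beta_0$ with $c>0$. Then (A.1) holds on an interval of $x$, and so everywhere by analyticity.

If $c<1$, apply (4) with $\alpha=c$ to the right side of (A.1). If $c>1$, apply it with $\alpha=1/c$ to the left side. Injectivity gives (A.2) and (A.3) for almost every $s$. Their left sides are monotone and their right sides continuous, so they hold for every $s$. For the converse, define $k_t$ by (A.3). ∎

*Alignment when $F_0$ is strictly increasing.* Let $\theta_0$ be equivalent to $\theta_1$ with $\mathcal H_1=h_1$. By (A.1), $\mathbb Ev_0(x+\xi,t)$ depends on $(x,t)$ only through $h_1(t)/c-x$. Put $d=\{h_1(t)-h_1(t')\}/c$. Injectivity gives $v_0(s+d,t)=v_0(s,t')$ for almost every $s$. Since $F_0$ is one-to-one and $\psi_0$ is continuous,

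$$\psi_0(s+d)-\psi_0(s)=\mathcal H_0(t)-\mathcal H_0(t')\quad\text{for all }s.$$

Every real $d$ arises in this way, so $\psi_0$ is affine.

*Proof of Corollary 1.* Let $\theta_1$ be equivalent to $\theta_0$. Then (A.1) holds with $c=1$. Injectivity, monotonicity and the continuity of $v_0$ give $v_1=v_0$ for $t<\tau$. By (3), $v_0\{h_0(t),t\}=F_0(0)$, and $v_0(\cdot,t)$ is strictly decreasing.

If $\mathcal H_0$ is onto $\mathbb R$, take any real $d$ and replace $F_0$ by $F_0(\cdot+d)$ and $h_0$ by $\psi_0^{-1}(\mathcal H_0-d)$. This leaves $v_0$ unchanged and turns $q_0$ into $F_0(d)$. ∎

## Appendix B. Rigidity of Gaussian Smoothing

**Proposition B1.** *Let $F$ be a distribution function. Let $\psi:\mathbb R\to\mathbb R$ be continuous and strictly increasing, with $\psi(-\infty)=-\infty$. Suppose there are real constants $a_0$ and $A$ such that, for every $a<a_0$, the function $s\mapsto F\{a-\psi(s)\}$ extends to an entire function $V(\cdot,a)$ with $|V(z,a)|\le\exp(A|z|^2)$. Then $\psi$ is affine.*

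We use two classical facts.

- If $f$ and $P$ are nonconstant entire functions and $f\circ P$ has finite order, then $P$ is a polynomial or $f$ has order zero (Pólya, 1926; Hayman, 1964, Chapter 2).
- By the Phragmén–Lindelöf principle, a nonconstant entire function has order at least $1/2$ if it is bounded on a ray. It has order at least $1$ if it is bounded on a line.

The use of entire functions is in the spirit of the proof of Cramér's decomposition theorem. Identity (B.1) below is the derivative relation used for transformation models by Horowitz (1996). The difficulty is that censoring restricts $a$ to a half-line, and that neither $F$ nor $\psi$ is known to be entire.

*Proof.* **Step 1: a transport equation.** The open half-lines $a-\psi(\mathbb R)$, $a<a_0$, cover $\mathbb R$, so $F$ is continuous. By Vitali's theorem, $V(z,a)$ is continuous in $a$ and tends to zero as $a\to-\infty$, locally uniformly in $z$.

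Let $\rho$ be a smooth probability density supported in $[0,1]$. Replace $F$ by $F*\rho$ and $V(z,a)$ by $\int V(z,a-r)\rho(r)\,dr$. The hypotheses are preserved. We may thus assume that $F$ and $V$ are smooth and that $\partial_aV$ is entire in $z$.

If $F$ vanished somewhere, then for small $a$ the function $V(\cdot,a)$ would vanish on a half-line, and hence everywhere. This is impossible, since $V(s,a)\to1$ as $s\to-\infty$. So $F>0$, and $F'$ is positive at arbitrarily negative points.

Given $s_0$, choose $a<a_0$ with $F'\{a-\psi(s_0)\}>0$. Near $s_0$ we have $\psi=a-F^{-1}\{V(\cdot,a)\}$. Hence $\psi$ is smooth, and $\partial_zV+\psi'\partial_aV=0$ for real $z$. For one such $a$, the ratio $m=-\partial_zV/\partial_aV$ is a meromorphic extension of $\psi'$ to $\mathbb C$, with no real poles. By the identity theorem,

$$\partial_zV(z,a)+m(z)\,\partial_aV(z,a)=0\qquad\text{for all }a<a_0.\tag{B.1}$$

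**Step 2: poles of $m$ are simple, with residues of negative real part.** Suppose $m$ has leading term $r(z-z_0)^{-l}$ at a pole $z_0$. Write $V=\sum_iA_i(a)(z-z_0)^i$, and let $j$ be the least index with $A_j\not\equiv0$. Since $A_j(a)\to0$ as $a\to-\infty$, the function $A_j$ is not constant.

Consider the coefficient of $(z-z_0)^{j-l}$ in (B.1). If $l\ge2$, it gives $rA_j'=0$, a contradiction. So $l=1$ and $jA_j+rA_j'=0$. Thus $j\ge1$ and $A_j$ is a multiple of $e^{-ja/r}$. Its decay at $-\infty$ forces $\operatorname{Re}r<0$.

**Step 3: $F$ has a single-valued continuation.** Let $D$ be the plane with the zeros and poles of $m$ removed. As a primitive of $m$, $\psi$ continues analytically along every path that avoids the poles. A *chart* is a branch $\Psi$ of this continuation that maps an open subset of $D$ conformally onto a disc $B$. Put

$$\Omega_B=\{a-w:\ a<a_0,\ w\in B\},$$

a convex open half-strip extending to the left.

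By (B.1), $V\{\Psi^{-1}(w),a\}$ is constant on each segment of $B\times(-\infty,a_0)$ on which $a-w$ is constant. Hence $V(z,a)=F_\Psi\{a-\Psi(z)\}$ for a holomorphic function $F_\Psi$ on $\Omega_B$.

We claim that these functions agree wherever their domains overlap. If two charts coincide on a nonempty open set, their functions agree on an open subset of the convex intersection of their half-strips, and so on all of it.

Any two charts are joined by a finite chain $\Psi_1,\dots,\Psi_J$ in which neighbours coincide on an open set. For large $R$, the part of the $i$th half-strip in $\{\operatorname{Re}u<-R\}$ is a product $(-\infty,-R)\times I_i$, with $I_i$ an open interval. The set $I_{i+1}\cap(I_1\cup\dots\cup I_i)$ is an interval containing the nonempty set $I_i\cap I_{i+1}$. By induction and the identity theorem, the functions $F_{\Psi_i}$ therefore glue together on $(-\infty,-R)\times\bigcup_iI_i$. If the first and last half-strips meet, their functions agree on the left part of the intersection, and so on all of it. This proves the claim.

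We obtain one holomorphic function $\tilde F$ on the union $\Omega$ of all the half-strips, with

$$V(z,a)=\tilde F\{a-\Psi(z)\}\qquad\text{for all }z\in D,\ a<a_0\text{ and all branches }\Psi.\tag{B.2}$$

Taking $z$ real shows that $\mathbb R\subset\Omega$ and that $\tilde F=F$ on $\mathbb R$. Also, $\Omega=\mathbb C$ whenever the values of the branches on $D$ omit only a countable set. Indeed, for any $u$ there is then some $a<a_0$ such that $a-u$ is one of these values.

**Step 4: $m$ has no poles.** Suppose it has one. The branches at a point differ by the elements of the group $\Gamma$ generated by the numbers $2\pi ir$, where $r$ runs over the residues. By (B.2), $\Omega$ and $\tilde F$ are invariant under translation by $\Gamma$.

Since $m$ is real on $\mathbb R$, $\bar r$ is a residue whenever $r$ is. Then $2\pi i(r-\bar r)$ is a real period of the distribution function $F$, so it is zero. With Step 2, all residues are negative real numbers. If $\Gamma$ were dense in $i\mathbb R$, we would have $F'\equiv0$. Hence $\Gamma=(2\pi i/\kappa)\mathbb Z$ for some $\kappa>0$, and each $\kappa r$ is a negative integer.

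It follows that $P=e^{-\kappa\Psi}$ is single-valued and entire, and vanishes at the poles of $m$. By Picard's theorem, $P(D)$ omits at most countably many values. The same is then true of the branches of $\Psi$, so $\Omega=\mathbb C$.

By periodicity, $\tilde F(u)=G(e^{\kappa u})$ with $G$ holomorphic on $\mathbb C\setminus\{0\}$, and $V(z,a)=G\{e^{\kappa a}P(z)\}$. Near one of its zeros, $P$ takes all small values while $V(\cdot,a)$ stays bounded. So $G$ is bounded near $0$ and extends to an entire function.

The function $G$ is nonconstant and bounded on the positive axis, so its order is at least $1/2$. Since $V(\cdot,a)$ has finite order, Pólya's theorem shows that $P$ is a polynomial. But $P=e^{-\kappa\psi}$ is positive and strictly decreasing on the whole real line, which is impossible for a polynomial.

**Step 5: conclusion.** Now $\Psi$ is entire, and Picard's theorem again gives $\Omega=\mathbb C$. The entire function $\tilde F$ is nonconstant and bounded on $\mathbb R$, so its order is at least one. By (B.2) and Pólya's theorem, $\Psi$ is a polynomial, say of degree $d$.

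The order of $V(\cdot,a)$ is $d$ times that of $\tilde F$, and it is at most two. Hence $d\le2$. Since $\psi$ is strictly increasing on $\mathbb R$, $d=1$. ∎

*Proof of Theorem 1.* (a) By Lemma A1, it suffices to show that $\psi_0$ is affine if $c\beta_0$ is compatible for some $c<1$. By (A.2),

$$F_0\{\mathcal H_0(t)-\psi_0(s)\}=\int k_t(y)\,\frac{\exp[-(y-cs)^2/\{2(1-c^2)\}]}{\{2\pi(1-c^2)\}^{1/2}}\,dy.$$

The right side is entire in $s$. Its modulus is at most $\exp[c^2(\operatorname{Im}s)^2/\{2(1-c^2)\}]$, uniformly in $t$.

If $\mathcal H_0(0+)$ were finite, the left side would vanish for large $s$. It would then vanish identically for every $t<\tau$, contrary to (C1). So $\mathcal H_0(0+)=-\infty$, and Proposition B1 applies with $a_0=\mathcal H_0(\tau)$.

(b) Section 2.1 showed that alignment prevents identification. Conversely, let $\theta_1$ be equivalent to $\theta_0$ with $\beta_1\ne\beta_0$. By Lemma A1, $\beta_1$ is a positive multiple of $\beta_0$, so $\theta_1$ also satisfies (C1). Apply (a) to whichever of the two parameters has the longer coefficient. Its function $\psi$ must be affine, so $\theta_0$ is aligned. ∎

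## Appendix C. Identification under the PH and PO Links

*Sufficient conditions for (C2).* If $\epsilon$ is bounded below, then $R_t$ is bounded by constants that tend to zero as $t\downarrow0$. This gives the second requirement. For the first, consider two cases. If $\mathcal H_0(0+)=-\infty$, then $R_t>0$, and any small $t_1$ will do. Otherwise $R_t\le e^{h_0(t)}$ for all $t$, and (C1) supplies $t_1$.

Under the Lipschitz condition, write $\epsilon_\pm$ for the positive and negative parts of $\epsilon$. Then

$$e^{h_0(t)-L\epsilon_+}\le R_t\le e^{h_0(t)+L\epsilon_-},$$

so $0<\mathbb ER_t<\infty$ and $\mathbb ER_t^2/\mathbb ER_t=O(e^{h_0(t)})\to0$.

*Proof of Theorem 2.* We have $v_0(s,t)=P(e^s\le R_t)$. Put $\mu(t)=\mathbb ER_t$.

(a) Since $g(y)\le e^y$, the left side of (A.1) at $t_1$ is positive and at most $e^{-x}\mu(t_1)$. Choose $s_1$ with $k_{t_1}(s_1)>0$. The right side is at least $k_{t_1}(s_1)g(s_1-cx)$, which is of exact order $e^{-cx}$ as $x\to\infty$. So $c\ge1$, and Lemma A1 gives the claim.

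(b) Let $\theta_1$ be equivalent to $\theta_0$ with $\beta_1\ne\beta_0$. By (a), $\beta_1=c\beta_0$ with $c>1$. We show that $\psi_1$ is affine, so that $\theta_0$ is aligned. Put $\alpha=1/c$, $\phi(x)=\psi_1(cx)$ and $J(r)=P(e^{W_\alpha}\le r)$. Then (A.3) reads

$$F_1\{\mathcal H_1(t)-\phi(x)\}=\mathbb EJ(e^{-x}R_t).\tag{C.1}$$

For both links, $J(r)/r$ is bounded and has a limit $b>0$ as $r\downarrow0$. For PH, this follows from $P(S>y)\sim y^{-\alpha}/\Gamma(1-\alpha)$ (Feller, 1971, Section XIII.6). For PO, condition on $S'$ and use dominated convergence with $\mathbb ES'^{-\alpha}=1/\Gamma(1+\alpha)$.

At $t=t_1$, the right side of (C.1) is positive for every $x$. This forces $\mathcal H_1(0+)=-\infty$, since otherwise the left side vanishes for large $x$. The left side therefore tends to one as $x\to-\infty$, for every $t$. Hence $R_t>0$ almost surely, and $0<\mu(t)<\infty$ for $t\le t_1$. Both sides of (C.1) are now always positive, so $F_1>0$ on $\mathbb R$.

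We examine the left tail of $F_1$ in two ways. First fix $t\le t_1$ and let $x\to\infty$. By dominated convergence,

$$e^xF_1\{\mathcal H_1(t)-\phi(x)\}\to b\,\mu(t).$$

Since $F_1>0$, this implies $\phi(\infty)=\infty$. Take the ratio of these limits at two times. The differences $\mathcal H_1(t)-\mathcal H_1(t')$ with $t,t'\le t_1$ cover $\mathbb R$. So for every real $d$, the ratio $F_1(y+d)/F_1(y)$ has a finite positive limit as $y\to-\infty$. The limit is monotone and multiplicative in $d$. Hence, for some $\kappa\ge0$,

$$\lim_{y\to-\infty}F_1(y+d)/F_1(y)=e^{\kappa d}.\tag{C.2}$$

Next fix $x$ and let $t\downarrow0$. For each $\delta>0$ there is a $K$ such that $|J(r)-br|\le\delta r+Kr\min(r,1)$ for all $r\ge0$. By (C2),

$$\mathbb EJ(e^{-x}R_t)/\mu(t)\to be^{-x}.$$

Divide (C.1) at $x$ by (C.1) at $0$, and let $t\downarrow0$. The right side tends to $e^{-x}$. By (C.2), the left side tends to $\exp[-\kappa\{\phi(x)-\phi(0)\}]$. Thus $\kappa\{\phi(x)-\phi(0)\}=x$ for all $x$, and $\psi_1$ is affine. ∎

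*Proof of Proposition 1.* Put $\lambda=e^{\beta_0^\top z}$, so that $e^{h_0(T)}\overset d=E/\lambda$ given $Z=z$. We use $E^{1/\alpha}\overset d=E'/S'$ and the stability relation $aS'+S\overset d=(1+a^\alpha)^{1/\alpha}S$. They give

$$e^{-h_0(T^*)/\alpha}\overset d=(\lambda/E)^{1/\alpha}+S\overset d=\lambda^{1/\alpha}S'/E'+S\overset d=(1+\lambda E'^{-\alpha})^{1/\alpha}S.$$

Therefore

$$h_0(T^*)\overset d=-\log(1+\lambda E'^{-\alpha})-\alpha\log S.\tag{C.3}$$

Fix $b>h_0(\tau)$. Define $h_1=-\alpha^{-1}\log(e^{b-h_0}-1)$ on $(0,\tau]$, and extend it to an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Set

$$\beta_1=\beta_0/\alpha,\qquad\mathcal H_1=b-\log(1+e^{-\alpha h_1}),\qquad\epsilon_1=-b-\alpha\log S.$$

Under $\theta_1$ we have $e^{-\alpha h_1(T)}\overset d=\lambda E'^{-\alpha}$, so $\mathcal H_1(T)+\epsilon_1$ has the law in (C.3). Since $\mathcal H_1=h_0$ on $(0,\tau]$, the two parameters are equivalent. Under $\theta_1$, some events are never recorded, which cannot be detected before $\tau$.

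Finally, as $x\to\infty$, the left side of (A.1) tends to $P\{S\ge e^{-h_0(t)/\alpha}\}>0$. For a parameter with $\mathcal H=h$, the right side tends to zero. So $\theta_0$ is not aligned. ∎

## Appendix D. Asymptotic Properties of Estimation without Labels

*Proof of Theorem 3.* The functions $U_k$ take values in $[0,1]$ and share the Lipschitz constant $\sup g'$. So $D_N$ is continuous, and a least-norm element exists whenever the constraint set is nonempty.

Take $\beta=\beta_0$ and $k=v_0(\cdot,t)$. On $\{C>t\}$ we have $I(X\le t)=I(T^*\le t)$, so the summands in $D_N$ have mean zero. The indicators involved form VC classes. The family $\{u_0(t,\cdot)\}$ is pointwise ordered in $t$, so it is a VC-subgraph class. Sums and products of uniformly bounded Donsker classes are Donsker (van der Vaart and Wellner, 1996, Section 2.10). Hence $D_N(\beta_0)=O_p(N^{-1/2})$. With probability tending to one, $\beta_0$ satisfies the constraint and $\|\hat\beta\|\le\|\beta_0\|$.

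Let $D$ be the population version of $D_N$, and let $\mathcal K=\{\beta:\|\beta\|\le\|\beta_0\|\}$. The functions $z\mapsto U_k(\beta^\top z)$, $\beta\in\mathcal K$, are uniformly bounded and uniformly Lipschitz. They therefore have finite $L^1$ bracketing numbers, as do their products with the indicators. So $\sup_{\mathcal K}|D_N-D|\to0$ in probability, and $D(\hat\beta)\to0$ in probability.

The function $D$ is continuous. Suppose $D(\beta)=0$. For each $t<\tau$, Helly's selection theorem gives a $k_t$ with

$$\mathbb E\big[I(Z\le z)\{u_0(t,Z)-U_{k_t}(\beta^\top Z)\}\big]=0\quad\text{for all }z.$$

By continuity in $z$ of the two regression functions, $\beta$ is compatible. Under Theorem 1(a) or Theorem 2(a), $\beta_0$ is thus the only zero of $D$ on the compact set $\mathcal K$. Consistency follows. ∎

*Proof of Theorem 4.* Choose an integer $L$ with $(L+1)\gamma>2$, and let $\zeta\sim N(0,1)$ be independent of $\xi$. We first construct a smooth function $\rho$ of period one with

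$$\int_0^1\rho^j=\mathbb E\zeta^j,\qquad j=1,\dots,L.\tag{D.1}$$

The $L$-point Gauss–Hermite rule has distinct nodes $y_i$ and positive weights $w_i$ that match these moments. Partition the circle into arcs of lengths $w_i$, and let $\chi_i^\delta$ be their indicators mollified at scale $\delta$. As $\delta\to0$, the polynomial map

$$\tilde y\mapsto\Big(\int_0^1\Big(\sum_i\tilde y_i\chi_i^\delta\Big)^j\Big)_{j\le L}$$

converges coefficientwise to $\tilde y\mapsto(\sum_iw_i\tilde y_i^j)_{j\le L}$. The Jacobian of the limit at the nodes is $(jw_iy_i^{j-1})$, a scaled Vandermonde matrix, and so is invertible. For small $\delta$, the implicit function theorem gives $\rho=\sum_i\tilde y_i\chi_i^\delta$ satisfying (D.1).

Now put

$$c=1+N^{-\gamma},\qquad\eta=(1-c^{-2})^{1/2},\qquad d=\eta^{1/(2M)},\qquad\omega(s)=s+\eta\rho(s/d).$$

The function $\omega(s)-s$ and its first $M$ derivatives are $O(\eta^{1/2})$ uniformly. For large $N$, $\omega$ is therefore an increasing diffeomorphism. Set $h_N=c\,\omega^{-1}\circ h_0$. Then $h_0\circ h_N^{-1}(s)=\omega(s/c)$, which proves the first property.

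Let $f$ be the density of $F_0$, and regard $k(s)=f\{\cdot-\psi_0(s)\}$ as an element of $L^1(\mathbb R)$. By hypothesis, every derivative of $s\mapsto k(s)$ is bounded in $L^1$. Given $-\beta_0^\top Z=x$, the density of $\mathcal H_0(T)+\epsilon$ is

$$\mathbb Ek\{\omega(x+\xi/c)\}\ \text{ under }\theta_N,\qquad\mathbb Ek(x+\xi/c+\eta\zeta)\ \text{ under }\theta_0.$$

Let $\varphi_c$ be the density of $\xi/c$. By Taylor's theorem, the difference of these two densities is

$$\sum_{j=1}^L\frac{\eta^j}{j!}\int k^{(j)}(s)\,\varphi_c(s-x)\,\{\rho(s/d)^j-\mathbb E\zeta^j\}\,ds+O(\eta^{L+1})$$

in $L^1$, uniformly in $x$.

By (D.1), $\rho^j-\mathbb E\zeta^j$ is periodic with mean zero, so it has bounded primitives of every order. Each integration by parts gains a factor $d$. After $2M(L+1)$ of them, each integral is $O(\eta^{L+1})$ in $L^1$, uniformly in $x$.

Under both parameters, an observation is the same function of $C$, $Z$ and $\mathcal H_0(T)+\epsilon$. The total variation distance for $N$ observations is thus $O(N\eta^{L+1})=O(N^{1-(L+1)\gamma/2})$, which tends to zero. ∎
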